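# A Memory–Storage Lower Bound for Trajectory-Specific Data Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

Data value embedding (Wang et al., 2025) writes a compressed gradient to disk at each training step. From these records it later estimates how each example, at its position in the run, affected a test loss. We ask how short the records can be if the compression may be nonlinear and adaptive and the decoder has unlimited computation.

Consider $T\ge p$ steps of SGD on $p$ parameters, with batch size one, gradient norms at most one and a fixed learning rate in $(0,1]$. Let the target additive error be $p^{-1/2}\le\varepsilon\le 1/100$. We prove that, in the worst case, a scheme with write-only records must either write $\tilde\Omega(p)$ bits per step or carry $\tilde\Omega(p/\varepsilon^2)$ bits of working memory. Up to logarithmic factors, either resource suffices alone, so combining them gives essentially no saving. With several forward or backward sweeps, the memory bound applies to sweeps times memory.

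The lower bound holds already for least squares and for recovering only the sign of a score. It therefore also limits multiplicative guarantees, which Wang et al. left open. We give versions for shorter runs, smaller learning rates and classical influence functions. The proof rests on a communication theorem: logarithmically many players can each send a referee $\Omega(d^2)$ bits about a random $d\times d$ unitary, yet the referee learns little more about a slightly perturbed product of these matrices than the players told one another.

## 1 Introduction

**Trajectory-specific influence** measures the change in a test loss when one example is deleted from one step of a training run (Hara et al., 2019). It depends on every later step, so a direct computation replays the run for each query. Wang et al. (2025) avoid the replay. They save a random projection of each gradient during training, and a backward recursion turns these records into *data value embeddings*. The test point is needed only at query time.

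**The cost of the records.** The method's storage is set by the projection dimension. Wang et al. study this parameter empirically and leave a multiplicative error guarantee as future work. A failure of one particular projection would say little, because there are many ways to improve the design. One could learn the projection, change it during training, quantize nonlinearly, or replace the recursion by a better decoder.

There is also reason to expect large savings. Once the exact embeddings are known, the Johnson–Lindenstrauss lemma compresses each to $O(\varepsilon^{-2})$ numbers, whatever the size of the model. The question is whether comparably short records can be *produced* without a large working memory.

We show that in the worst case they cannot. Take gradient norms at most one, a fixed learning rate in $(0,1]$, $T\ge p$ and $p^{-1/2}\le\varepsilon\le1/100$. For one-sweep schemes with write-only records, our results give the following picture, up to factors polylogarithmic in $T$.

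| Bits per record | Bits of working memory | Additive error $\varepsilon$ |
|---|---|---|
| $p$ | none | achievable |
| none | $p/\varepsilon^2$ | achievable |
| $\ll p$ | $\ll p/\varepsilon^2$ | impossible |

A scheme must thus store records almost as long as full gradients, or hold the equivalent of $\varepsilon^{-2}$ copies of the model. The last row is our main result. The first two use known techniques and show that it is tight.

**Technical novelty.** We design a curriculum whose stages apply independent random unitaries to the influence of the first few examples. In total, the records may be much longer than a description of the product that would answer every query. A bound based on their length alone therefore cannot work. We use Fourier analysis on $SU(d)$ to show that separate partial descriptions of the factors say almost nothing about the product. The useful information is bounded by the number of bits carried in memory between stages, plus a lower-order term.

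## 2 Logging Schemes for Trajectory-Specific Influence

A *run* consists of steps $\theta_t=\theta_{t-1}-\eta g_t$ for $t=1,\dots,T$. Here $g_t=\nabla\ell(\theta_{t-1},z_t)\in\mathbb R^p$, $\|g_t\|\le1$ and $0<\eta\le1$. For a test gradient $u$ with $\|u\|\le1$, define the score

$$
\phi_t(u)=u^\top(I-\eta g_Tg_T^\top)\cdots(I-\eta g_{t+1}g_{t+1}^\top)\,g_t. \tag{1}
$$

Then $\eta\phi_t(u)$ is the inner product of $u$ with the unprojected data value embedding, under the gradient outer-product approximation of the Hessian used by Wang et al.

**Definition 1 (Logging scheme).** An $(s,b,q)$-*scheme* consists of a logger and a decoder that share a random seed of unlimited length.

- The logger makes $q$ sweeps over the run, each in a prescribed direction, forward or backward. At step $t$ it sees $(t,z_t,\theta_{t-1},g_t)$. Between steps it carries $s$ bits of memory.
- At step $t$ it may append to that step's record, which holds at most $b$ bits over all sweeps. It cannot read the records.
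- The decoder receives all records, the final memory, $\theta_T$ and a query $(t,u)$.

All computations are arbitrary measurable maps. The scheme is *$\varepsilon$-accurate* if, for every fixed run and query, it estimates $\phi_t(u)$ within $\varepsilon$ with probability at least $3/4$. It is *$\varepsilon$-sign-correct* if it returns the sign of $\phi_t(u)$ with probability at least $3/4$ whenever $|\phi_t(u)|>\varepsilon$.

**Discussion.** Accuracy implies sign-correctness. Data value embedding is a scheme with $q=1$ and $s=0$, and its backward recursion is part of the decoder. Random projection matrices are free, as is access to the current model. A projection fitted to the data counts as memory. The decoder has no access to the training set, since it could otherwise replay the run.

Logarithms are natural unless a base is shown, and $c,C$ denote positive absolute constants. The notation $\tilde O,\tilde\Omega$ hides factors polylogarithmic in $T/(\eta\varepsilon)$.

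**Related works (extended version in Appendix A).** The closest lower bounds we know are those of Hu et al. (2026). They concern influence functions computed by substituting a linear sketch into the usual formula, and do not constrain other encoders or decoders. On the algorithmic side, Gunn (2026) predicts the effect of deletions from the equivalent of $\tilde O(\varepsilon^{-2})$ model copies, under a stability assumption. Our theorem shows that, for the scores (1) on long runs with a fixed learning rate, a one-sweep method needs memory of that order even when it also has a large log on disk.

## 3 A Memory–Storage Dichotomy

### 3.1 The Lower Bound

**Theorem 2.** *There are absolute constants $c,n_0>0$ with the following property. Let $\tau=\eta T$, assume $p,\tau\ge n_0$, and put $n=\min\{p,\tau/\log^2\tau\}$. For $0<\varepsilon\le1/100$, every $\varepsilon$-sign-correct $(s,b,q)$-scheme satisfies*

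$$
b\ \ge\ \frac{c\,\eta\, n}{\log n}
\qquad\text{or}\qquad
qs\ \ge\ \frac{c\,n\min\{n,\varepsilon^{-2}\}}{\log n}.
$$

*This holds even if the scheme only has to work on least-squares runs in which every Hessian equals $g_tg_t^\top$.*

**Interpretation.** On these runs SGD is affine in the parameters. Hence $\eta\phi_t(u)$ is the exact trajectory-specific leave-one-out effect on the test loss $u^\top\theta$. Every factor in (1) is also a contraction. The obstruction therefore remains when there is no Taylor error, no curvature error and no instability.

The natural objection to a multiplicative guarantee is that a score may be nearly zero. Excluding such scores does not remove the difficulty.

**Corollary 3 (Multiplicative guarantees).** *In the setting of Theorem 2, suppose a scheme has relative error less than one, with probability at least $3/4$, on every query with $|\phi_t(u)|>n^{-1/2}$. Then $b\ge c\eta n/\log n$ or $qs\ge cn^2/\log n$.*

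*Proof.* Such a scheme is $n^{-1/2}$-sign-correct, and $n^{-1/2}\le 1/100$ if $n_0$ is large enough. ∎

When $n=p$, the threshold $p^{-1/2}$ is the typical inner product of two random unit vectors. For fixed $\eta$, resolving scores of this size in one sweep requires nearly full gradients on disk or nearly a full $p\times p$ matrix in memory.

### 3.2 Matching Schemes

**Theorem 4.** *For all $p,T,\eta$ and $0<\varepsilon\le1/2$, there are $\varepsilon$-accurate schemes that use one forward sweep and have*

*(a) $b=0$ and $s=\tilde O\big(\min\{p,T\}/(\eta\varepsilon^2)\big)$;*

*(b) $s=0$ and $b=\tilde O\big(\min\{p,T/\varepsilon^2\}\big)$.*

Appendix C gives the proof. Let $\eta$ be fixed and $\min\{p,T\}^{-1/2}\le\varepsilon\le1/100$. Up to logarithmic factors, part (a) matches the memory threshold of Theorem 2. Part (b) matches the record threshold when $T\ge p$, and also for $T<p$ when $\varepsilon$ is constant.

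### 3.3 Extension to Influence Functions

The same argument covers the order-free score $\mathrm{IF}_t(u)=u^\top H^{-1}g_t$. Here $H$ is the Hessian of the summed training loss, and all derivatives are taken at its minimizer. The logger now sweeps over a dataset, and both parties are given the minimizer. Definition 1 is otherwise unchanged.

**Theorem 5.** *Let $p$ be sufficiently large and $0<\varepsilon\le1/200$. Consider least-squares datasets with $2p$ examples, unit feature vectors in $\mathbb R^p$, labels $\pm1$, and $(c/\log^2p)I\preceq H\preceq6I$. Every $(s,b,q)$-scheme that is $\varepsilon$-sign-correct for $\mathrm{IF}$ on these datasets satisfies*

$$
b\ge \frac{cp}{\log p}
\qquad\text{or}\qquad
qs\ge \frac{cp}{\log^2p}\min\Big\{\frac p{\log p},\,\varepsilon^{-2}\Big\}.
$$

Appendix D gives the proof.

## 4 Proof of the Lower Bound

**Overview.** Step 1 encodes a product of unitaries in a training run. Step 2 bounds what a logger can reveal about the product. Step 3 shows how much a successful decoder must know about it.

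### 4.1 Preliminary: Haar Measure on $SU(d)$

We identify $\mathbb C^d$ with $\mathbb R^{2d}$ through the inner product $\langle v,w\rangle=\mathrm{Re}(v^*w)$. Let $\mathcal F=\{e_j,\sqrt{-1}\,e_j: j\le d\}$ be its standard real basis. Throughout, $d$ is sufficiently large. We use two standard facts about the Haar probability measure $\mu$ on $SU(d)$.

- **Concentration.** If $F$ is $1$-Lipschitz in Frobenius norm, then $\mu(F\ge\mathbb EF+x)\le e^{-dx^2/4}$ for all $x\ge0$.
- **Transportation.** If $P$ has density $f$ with respect to $\mu$, it can be coupled to a Haar matrix $U$ so that $\mathbb E\|P-U\|_F^2\le\frac4d\int f\log f\,d\mu$.

Both hold because $SU(d)$ has Ricci curvature $d/2$ in the Hilbert–Schmidt metric. See Anderson et al. (2010, §4.4 and Appendix F) and Otto and Villani (2000).

### 4.2 Step 1: Encode a Matrix Product in a Training Run

Use the loss $\ell(\theta,(x,y))=\frac12(x^\top\theta-y)^2$ and start at $\theta_0=0$. A *visit* to a unit vector $x$ consists of two steps, on the examples $(x,1)$ and $(x,\eta-1)$.

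The two gradients are $-x$ and $x$, so the parameter moves to $\eta x$ and returns to $0$. In particular, the model carries no information from one visit to the next. Both Hessians equal $xx^\top$, and the visit contributes to (1) the factor

$$
I-\bar\eta xx^\top,\qquad \bar\eta=1-(1-\eta)^2\in[\eta,1].
$$

Let $4d\le p$, and let $\iota_0,\iota_1$ embed $\mathbb C^d$ isometrically onto two orthogonal coordinate subspaces of $\mathbb R^p$. Write $\iota_i=\iota_{i\bmod2}$. Fix an even $r$ and matrices $A_1,\dots,A_r\in SU(d)$. Set $m=\lceil60r/\eta\rceil$ and $\omega=\pi/(2m)$. The run has $r+2$ segments.

1. **Source segment.** Visit $\iota_0e_1,\dots,\iota_0e_d$.
2. **Stages $i=1,\dots,r$.** For $k=1,\dots,m$ in order, and for each $f\in\mathcal F$, visit
$$x_{k,f}=-\sin(k\omega)\,\iota_{i-1}f+\cos(k\omega)\,\iota_iA_if.$$
3. **Padding.** Fill any remaining steps with the example $(0,0)$.

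Each stage has $4dm$ steps. It damps a slowly turning family of directions, which drags the perpendicular directions along with little loss.

**Lemma 6.** *Let $Q=A_r\cdots A_1$. There are vectors $h_1,\dots,h_d\in\mathbb C^d$, determined by $A_1,\dots,A_r$, such that*

$$
\phi_{2j}(\iota_0w)=\langle w,h_j\rangle\ \text{ for all }w,\qquad \|h_j\|\le1,\qquad\|h_j-Qe_j\|\le0.1 .
$$

The proof is in Appendix B.1.

### 4.3 Step 2: Bound the Information in the Records

A *$K$-protocol* has $r$ players, and player $i$ holds $A_i\in SU(d)$. The players first interact by writing a total of $K$ bits on a blackboard, in a fixed speaking order. Each then sends a referee a message that depends on its own matrix and the blackboard and takes at most $e^{d^2/64}$ values. The *transcript* $Y$ consists of the blackboard and all messages.

**Theorem 7.** *For all sufficiently large $d$, there are an even $r=\Theta(\log d)$ and a random $N\in SU(d)$ with $\mathbb E\|N-I\|_F^2=o(d)$ such that the following holds. Let $A_1,\dots,A_r$ be independent Haar matrices, independent of $N$, and put $P=A_r\cdots A_1N$. For every deterministic $K$-protocol, the mutual information in nats satisfies*

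$$
I(P;Y)\le K\log2+d .
$$

The proof is in Appendices B.2–B.4. The messages may contain $\Theta(d^2\log d)$ bits in total, but they contribute only $d$ to the bound. From now on, $r$ and $N$ are those of Theorem 7.

### 4.4 Step 3: Bound the Information a Decoder Needs

**Proposition 8.** *Let $0<\varepsilon\le1/100$. Let $h_1,\dots,h_d$ be functions of $(A_1,\dots,A_r)$ with $\|h_j\|\le1$ and $\|h_j-Qe_j\|\le0.1$. Suppose a $K$-protocol with shared randomness has the following property. For all inputs, all $j$, and all $\|w\|\le1$ with $|\langle w,h_j\rangle|>\varepsilon$, the referee recovers the sign of $\langle w,h_j\rangle$ from $(Y,j,w)$ with probability at least $3/4$. Then*

$$
K\ge d\min\{d,\varepsilon^{-2}\}/6400 .
$$

*Proof.* Draw the $A_i$ and $N$ as in Theorem 7. Independently, draw a uniform index $j\le d$, a uniform sign $\sigma$, and $\xi\sim\mathcal N(0,I_{2d}/(8d))$. Set

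$$
\kappa=4\max\{\varepsilon,d^{-1/2}\},\qquad w=\sigma\kappa Pe_j+\xi .
$$

We have $\mathbb E\|Pe_j-Qe_j\|^2=\mathbb E\|N-I\|_F^2/d=o(1)$, and $\|\xi\|\to1/2$ in probability. So with probability $1-o(1)$, both $\langle Pe_j,h_j\rangle\ge0.8$ and $\|w\|\le1$. By Chebyshev's inequality, $|\langle\xi,h_j\rangle|\le2/\sqrt d\le\kappa/2$ except with probability $1/32$.

On these events, $\sigma\langle w,h_j\rangle\ge0.3\kappa>\varepsilon$. The referee therefore recovers $\sigma$ with probability at least $0.7$. By averaging, fix the randomness of the protocol and the referee so that this remains true.

Apply the transportation inequality conditionally on each value of $Y$. Since $P$ is marginally Haar, this gives a Haar matrix $U$, independent of $Y$, with

$$
\mathbb E\|P-U\|_F^2\le 4I(P;Y)/d .
$$

We take $(Y,P,U)$ independent of $(j,\sigma,\xi)$. Let $w'=\sigma\kappa Ue_j+\xi$. The law of $Ue_j$ is symmetric, so $\sigma$ is independent of $(Y,j,w')$. Given $w'$ in place of $w$, the referee would succeed with probability at most $1/2$.

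Conditionally on $(Y,P,U,j,\sigma)$, the vectors $w$ and $w'$ are Gaussians with the same covariance. By Pinsker's inequality, their total variation distance is at most $\kappa\sqrt{2d}\,\|(P-U)e_j\|$. Averaging and applying Cauchy–Schwarz gives

$$
0.2\le\kappa\sqrt{2\,\mathbb E\|P-U\|_F^2}\le\kappa\sqrt{8I(P;Y)/d}.
$$

With Theorem 7, this yields $K+d\ge d\min\{d,\varepsilon^{-2}\}/3200$. The minimum is at least $6400$, and the claim follows. ∎

### 4.5 Proof of Theorem 2

Take $d=\lfloor c'n\rfloor$ for a small absolute constant $c'$. Then $4d\le p$. Before padding, the run of Step 1 has $2d+4dmr=O(\eta^{-1}d\log^2d)$ steps, which is at most $T$.

Let player $i$ simulate the logger during stage $i$. Everything the logger sees there is determined by $A_i$. The source and padding segments are fixed, so any player can simulate them. Each time the logger finishes a segment, its memory is written on the blackboard. This uses $K=q(r+2)s$ bits. The blackboard and the seed determine the final memory and the records of the two fixed segments.

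At the end, player $i$ sends the records of stage $i$. A string of at most $b$ bits has at most $4^b$ possible values, so this message has at most $4^{4dmb}$ values.

If that number exceeds $e^{d^2/64}$, then $b\ge cd/m$, which gives the first alternative because $m=O(\eta^{-1}\log d)$. Otherwise we have a $K$-protocol. Since $\theta_T=0$, the referee can run the decoder on the query $(2j,\iota_0w)$. Lemma 6 and Proposition 8 then give

$$
q(r+2)s\ge d\min\{d,\varepsilon^{-2}\}/6400 ,
$$

which is the second alternative. ∎

## 5 Conclusion and Limitations

For long runs with bounded gradients and a fixed learning rate, and for $p^{-1/2}\le\varepsilon\le1/100$, we have determined the one-sweep trade-off between memory and write-only records, up to logarithmic factors. Records much shorter than a gradient do not reduce the memory needed for a worst-case guarantee, however they are encoded or decoded.

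**Limitations: worst-case runs and write-only records.** Our runs are designed curricula. They do not show that data value embedding is inaccurate on real training runs. They show that a guarantee for short records must use some further property of those runs. The model also caps the length of each record and does not let the logger read its log.

**Potential future work.** The dependence on $\eta$ as $\eta\to0$ is not tight. When $T<p$, a gap of up to $\varepsilon^{-2}$ remains in the record length. We also do not know whether Theorem 2 holds for uniformly shuffled data.

## Appendix A: Extended Related Works

**Compressed attribution.** Choe et al. (2024) store projected gradients, and Heo et al. (2026) combine a fitted projection with one-bit quantization. Tong et al. (2026) and Seth et al. (2026) analyze how projection distorts particular influence estimators. Chen et al. (2026) share a limited number of training replays among many queries.

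Hu et al. (2026) prove a rank barrier for undamped sketched influence, and a lower bound in terms of effective dimension for damped influence with Gaussian sketches. Their error criterion differs from ours, so neither result contains the other. Theorem 5 counts bits, allows arbitrary encoders and decoders with memory, and asks for success on only one query at a time.

**Products in groups.** Gowers and Viola (2018) derive communication lower bounds from the mixing of group products. Arunachalam et al. (2023) prove an $\Omega(\sqrt d)$ two-party bound for a product problem in $SU(d)$, and Ellis et al. (2024) study product mixing in compact Lie groups. Yang (2026) uses random rotations to prove lower bounds for linear matrix sketches. Theorem 7 addresses arbitrary messages of order $d^2$ bits together with a separate budget for interaction.

**Borrowed tools.** Bounding an $L^2$ norm by character ratios is the method of Diaconis and Shahshahani (1981). Avni et al. (2024) prove stronger character bounds than our Lemma 9 for representations of dimension above $2^{Cd^2\log d}$. We also need the smaller representations, so we prove the estimate we use. Steering a vector by slowly turning projections is the mechanism of the quantum Zeno effect (Misra and Sudarshan, 1977). The sign probes in Appendix C follow the forward-mode sketches of Tallec and Ollivier (2018) and Gunn (2026), and we combine them by multilevel Monte Carlo (Giles, 2008).

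## Appendix B: Proof Details for Section 4

### B.1 Proof of Lemma 6

Let $J_i$ be the product of the factors from stage $i$. The planes $\mathrm{span}_{\mathbb R}\{\iota_{i-1}f,\iota_iA_if\}$, for $f\in\mathcal F$, are mutually orthogonal. Each visit acts on only one of them.

Fix $f$, write $x_k=x_{k,f}$, and let

$$
x_k^\perp=\cos(k\omega)\,\iota_{i-1}f+\sin(k\omega)\,\iota_iA_if .
$$

Start from $x_0^\perp=\iota_{i-1}f$, and write its image after the $k$th visit in this plane as $\alpha_kx_k^\perp+\beta_kx_k$. Then $\alpha_0=1$, $\beta_0=0$, $\alpha_k^2+\beta_k^2\le1$, and

$$
\alpha_k=\alpha_{k-1}\cos\omega+\beta_{k-1}\sin\omega,\qquad
\beta_k=(1-\bar\eta)(\beta_{k-1}\cos\omega-\alpha_{k-1}\sin\omega).
$$

The second equation gives $|\beta_k|\le(1-\eta)(|\beta_{k-1}|+\omega)$, so $|\beta_k|\le\omega/\eta$. The first then gives $|\alpha_k-\alpha_{k-1}|\le3\omega^2/(2\eta)$. Since $x_m^\perp=\iota_iA_if$,

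$$
\|J_i\iota_{i-1}f-\iota_iA_if\|\le\frac{3m\omega^2}{2\eta}+\frac\omega\eta\le\frac6{m\eta}\le\frac1{10r}.
$$

The errors for different $f$ lie in orthogonal planes, so $\|J_i\iota_{i-1}-\iota_iA_i\|_{\rm op}\le1/(10r)$. Each $J_i$ is a contraction, and telescoping yields $\|J_r\cdots J_1\iota_0-\iota_0Q\|_{\rm op}\le0.1$.

Finally, $g_{2j}=\iota_0e_j$ is orthogonal to all later source examples. We may therefore take $h_j=\iota_0^\top J_r\cdots J_1\iota_0e_j$. ∎

### B.2 A Character Estimate

We recall the following from Fulton and Harris (1991, Lecture 15). An irreducible representation $\rho_\lambda$ of $SU(d)$ is indexed by the nonnegative integers $a_k=\lambda_k-\lambda_{k+1}$, for $1\le k<d$. It is the subrepresentation of $\bigotimes_k(\wedge^k\mathbb C^d)^{\otimes a_k}$ generated by the unit vector

$$
v_\lambda=\bigotimes_k(e_1\wedge\dots\wedge e_k)^{\otimes a_k}.
$$

We write $\chi_\lambda$ for its character. Its dimension is

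$$
D_\lambda=\prod_{i<j}\Big(1+\frac{\lambda_i-\lambda_j}{j-i}\Big)\ \ge\ \prod_k(1+a_k). \tag{2}
$$

Let $\Lambda=\{\lambda:\sum_ka_k\le d^3\}$. For $\lambda\in\Lambda$, each factor of the first product is at most $d^4$, so $D_\lambda\le d^{2d^2}$.

**Lemma 9.** *If $B\in SU(d)$ has $|\mathrm{tr}\,B|\le d/2$ and $\lambda\in\Lambda$, then $|\chi_\lambda(B)|/D_\lambda\le(d+2)D_\lambda^{-c/\log d}$.*

*Proof.* Let $W=UBU^*$ with $U$ Haar. By Schur's lemma, $\mathbb E\rho_\lambda(W)=(\chi_\lambda(B)/D_\lambda)I$. Taking the matrix coefficient at $v_\lambda$ gives

$$
\frac{\chi_\lambda(B)}{D_\lambda}=\mathbb E\prod_k\Delta_k^{a_k},
$$

where $\Delta_k$ is the leading principal $k\times k$ minor of $W$. Every $|\Delta_k|$ is at most $1$. Complementary principal minors of a unitary matrix have equal modulus. Hence $|\Delta_k|=|\det W_k|$ for a fixed principal submatrix $W_k$ of order $\bar k=\min\{k,d-k\}$.

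*The minors are usually small.* The entries of $W$ satisfy

$$
\mathbb E|W_{11}|^2=\frac{|\mathrm{tr}\,B|^2+d}{d(d+1)}\le\frac14+\frac1d,
\qquad
\mathbb E|W_{12}|^2\le\frac1{d-1}.
$$

By symmetry, $\mathbb E\|W_k\|_F^2\le(3/4+1/d)\bar k$, so $\mathbb E\|W_k\|_F\le0.9\sqrt{\bar k}$.

Call $k$ *bad* if $\|W_k\|_F>0.95\sqrt{\bar k}$. This norm is $2$-Lipschitz in $U$, so $k$ is bad with probability at most $e^{-d\bar k/6400}$. If $k$ is not bad, the AM–GM inequality for the squared singular values of $W_k$ gives $|\Delta_k|\le0.95^{\bar k}$.

Split the expectation according to the largest value $j$ of $\bar k$ among bad indices, with $j=0$ if there are none. Writing $L_j=\sum_{k:\bar k>j}a_k\bar k$, we obtain

$$
\frac{|\chi_\lambda(B)|}{D_\lambda}\le\sum_{0\le j\le d/2}2e^{-dj/6400}\,0.95^{L_j}. \tag{3}
$$

*Comparison with the dimension.* Fix $j$, and let $\lambda'$ keep only the $a_k$ with $\bar k\le j$. The coordinates $\lambda'_{j+1},\dots,\lambda'_{d-j}$ are equal. So at most $2jd$ factors of the first product in (2) differ from one, and $D_{\lambda'}\le d^{8jd}$.

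The representation $\rho_\lambda$ occurs in $\rho_{\lambda'}\otimes\bigotimes_{\bar k>j}(\wedge^k\mathbb C^d)^{\otimes a_k}$, and $\binom dk\le d^{\bar k}$. Therefore

$$
\log D_\lambda\le(8jd+L_j)\log d .
$$

Each term of (3) is thus at most $2D_\lambda^{-c/\log d}$. ∎

### B.3 The Effect of One Message

**Lemma 10.** *There is an absolute constant $c_1>0$ such that the following holds. Let $A$ be Haar, let $M=M(A)$ take at most $2e^{d^2/64}$ values, and let $\lambda\in\Lambda$. Then $F=\mathbb E[\rho_\lambda(A)\mid M]$ satisfies*

$$
\mathbb E\|F\|_F^2/D_\lambda\le d^2D_\lambda^{-c_1/\log d}.
$$

*Proof.* Let $A'$ be a conditionally independent copy of $A$ given $M$, and put $B=A^{-1}A'$. Then $\mathbb E\|F\|_F^2=\mathbb E\chi_\lambda(B)$.

Let $\Omega$ range over the fibers of $M$ that have positive measure. For any measurable set $E$,

$$
\Pr(B\in E)=\sum_\Omega\frac1{\mu(\Omega)}\int_\Omega\mu(\Omega\cap AE)\,d\mu(A)\le2e^{d^2/64}\mu(E).
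$$

The function $|\mathrm{tr}|$ is $\sqrt d$-Lipschitz and has Haar mean at most $1$. Concentration gives $\mu(|\mathrm{tr}|>d/2)\le e^{-d^2/32}$. Using $D_\lambda\le d^{2d^2}$, we get

$$
\Pr(|\mathrm{tr}\,B|>d/2)\le2e^{-d^2/64}\le2D_\lambda^{-1/(128\log d)} .
$$

On this event use $|\chi_\lambda|\le D_\lambda$, and on its complement use Lemma 9. The claim follows because $d+4\le d^2$. ∎

### B.4 Proof of Theorem 7

Set $r=2\lceil(4/c_1)\log d\rceil$.

**The perturbation.** Give $N$ the density with respect to $\mu$ proportional to

$$
\Big(\frac{d+\mathrm{Re}\,\mathrm{tr}\,N}{2d}\Big)^{d^3}=\Big(1-\frac{\|N-I\|_F^2}{4d}\Big)^{d^3}.
$$

This is a linear combination of characters of tensor products of at most $d^3$ copies of $\mathbb C^d$ and its dual. Every irreducible constituent has $\lambda_1-\lambda_d\le d^3$, and $\Lambda$ is closed under duality. Hence $\mathbb E\rho_\lambda(N)=0$ for $\lambda\notin\Lambda$.

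Fix $\delta\in(0,1)$. The group lies in a ball of radius $\sqrt d$ in $\mathbb R^{2d^2}$. By the usual volume argument, it is covered by at most $(1+2/\sqrt\delta)^{2d^2}$ Frobenius balls of radius $\sqrt{\delta d}$ centered in the group. These balls all have the same Haar measure as the one centered at $I$. Consequently,

$$
\Pr\big(\|N-I\|_F^2>2\delta d\big)\le(1+2/\sqrt\delta)^{2d^2}\Big(\frac{1-\delta/2}{1-\delta/4}\Big)^{d^3}\longrightarrow0 .
$$

Since $\|N-I\|_F^2\le4d$ and $\delta$ was arbitrary, $\mathbb E\|N-I\|_F^2=o(d)$.

**Protocols without interaction.** Suppose player $i$ sends $M_i=M_i(A_i)$, which takes at most $2e^{d^2/64}$ values. Given $M=(M_1,\dots,M_r)$, the matrices $A_i$ remain independent.

Let $f_M$ be the conditional density of $P$. For each $\lambda$, write $F_i=\mathbb E[\rho_\lambda(A_i)\mid M_i]$. Plancherel's formula and $\|\mathbb E\rho_\lambda(N)\|_{\rm op}\le1$ give

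$$
\int f_M^2\,d\mu\le\sum_{\lambda\in\Lambda}D_\lambda\|F_r\cdots F_1\|_F^2 .
$$

By conditional Jensen, replacing $F_i$ by $\rho_\lambda(A_i)$ for every odd $i$ can only increase the expected squared norm. For fixed matrices $F,X$ and Haar $A$, Schur's lemma gives

$$
\mathbb E\|F\rho_\lambda(A)X\|_F^2=\|F\|_F^2\|X\|_F^2/D_\lambda .
$$

Applying this identity $r/2$ times, and then Lemma 10, yields

$$
\mathbb E\|F_r\cdots F_1\|_F^2\le D_\lambda\prod_{i\text{ even}}\frac{\mathbb E\|F_i\|_F^2}{D_\lambda}\le d^rD_\lambda^{-3}.
$$

By (2), and because $d^r=e^{O(\log^2d)}$,

$$
\mathbb E\int f_M^2\,d\mu\le d^r\sum_\lambda D_\lambda^{-2}\le d^r(\pi^2/6)^{d-1}\le e^d . \tag{4}
$$

**Adding the blackboard.** Fix a possible blackboard string $\Pi$. An input produces $\Pi$ exactly when each player's matrix is consistent with that player's contributions to $\Pi$. These inputs therefore form a product set $R_1\times\dots\times R_r$.

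Define a protocol without interaction as follows. If $A_i\in R_i$, player $i$ sends the message it would send after seeing $\Pi$. Otherwise it sends one extra symbol. This protocol satisfies (4).

Every nonempty fiber of $Y$ with blackboard $\Pi$ is also a fiber of the new protocol. It has the same probability and the same conditional density $f_Y$ of $P$. Summing over the at most $2^K$ strings $\Pi$ gives

$$
\mathbb E\int f_Y^2\,d\mu\le2^Ke^d .
$$

Since $P$ is marginally Haar, two applications of Jensen's inequality yield

$$
I(P;Y)=\mathbb E\int f_Y\log f_Y\,d\mu\le\log\mathbb E\int f_Y^2\,d\mu\le K\log2+d.\qquad∎
$$

## Appendix C: Proof of Theorem 4

**Basic identities.** Put $u_T=u$ and $u_{t-1}=(I-\eta g_tg_t^\top)u_t$. Then $\phi_t=g_t^\top u_t$ and $u_t=u-\eta\sum_{i>t}\phi_ig_i$. Let $G$ have columns $g_t$, and let $L$ be the strictly upper triangular part of $\eta G^\top G$. The score vector satisfies

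$$
(I+L)\phi=G^\top u,
$$

which is the recursion of Wang et al. in matrix form.

Suppose only that $\|u\|^2\le3/2$ and $\|g_t\|^2\le3/2$ for all $t$. Each factor in (1) is still a contraction, and

$$
\|u_{t-1}\|^2\le\|u_t\|^2-\tfrac\eta2\phi_t^2,
\qquad
x^\top(I+L)x=\|x\|^2+\tfrac\eta2\Big(\|Gx\|^2-\sum_t\|g_t\|^2x_t^2\Big)\ge\tfrac14\|x\|^2 .
$$

Hence $\|\phi\|^2\le3/\eta$ and $\|(I+L)^{-1}\|_{\rm op}\le4$.

**Projection.** Let $S\in\mathbb R^{k\times p}$ have independent $\mathcal N(0,1/k)$ entries. Define $\hat\phi$ and $\hat L$ from the vectors $Sg_t$ and $Su$. Substitution gives

$$
\big[(I+\hat L)(\hat\phi-\phi)\big]_t=g_t^\top(S^\top S-I)u_t ,
$$

and the right side has second moment at most $2/k$.

By Chebyshev's inequality, all projected vectors have squared norm at most $3/2$, except with probability $8(T+1)/k$. On that event $\|(I+\hat L)^{-1}\|_{\rm op}\le4$. Markov's inequality now shows that, for $0<\delta\le1$,

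$$
\Pr\big(\text{the norm bounds hold and }\|\hat\phi-\phi\|^2\le\delta\big)\ge1-\frac{48T}{k\delta}. \tag{5}
$$

**Part (b).** If $p\le T/\varepsilon^2$, record $g_t$. Otherwise record $Sg_t$ with $k=\lceil CT/\varepsilon^2\rceil$. By (5), the error is at most $\varepsilon/2$ with probability at least $0.9$.

Round coordinates toward zero, so that all factors remain contractions. Moving each recorded vector by at most $\delta$ changes a score by $O(T\delta)$. Thus $O(\log(T/\varepsilon))$ bits per coordinate suffice.

**Part (a).** A *probe* uses independent uniform signs $\zeta_t$ from the seed and maintains

$$
v_0=0,\qquad v_t=(I-\eta g_tg_t^\top)v_{t-1}+\zeta_tg_t .
$$

The decoder computes $\zeta_tu^\top v_T=\sum_i\zeta_t\zeta_i\phi_i$. This has mean $\phi_t$ and variance at most $\|\phi\|^2\le3/\eta$. If $p\le T$, averaging $O(1/(\eta\varepsilon^2))$ probes suffices.

If $p>T$, put $H_0=\lceil\log_2\varepsilon^{-2}\rceil$. For $l=0,\dots,H_0$, take a projection of dimension $k_l=C(H_0+1)2^lT$, with $C$ a large integer. Let $\phi^{(l)}$ be the projected scores. By (5), with probability at least $0.9$, all norm bounds hold and $\|\phi^{(l)}-\phi\|^2\le2^{-l}/4$ for every $l$. Condition on such projections.

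Estimate $\phi^{(0)}_t$ with $\lceil C/(\eta\varepsilon^2)\rceil$ probes. For $l\ge1$, estimate $\phi_t^{(l)}-\phi_t^{(l-1)}$ with $\lceil CH_02^{-l}\varepsilon^{-2}\rceil$ independent pairs of probes. The two probes of a pair run at levels $l$ and $l-1$ with the same signs, so their difference has variance at most

$$
\|\phi^{(l)}-\phi^{(l-1)}\|^2\le2^{1-l}.
$$

The sum of these estimates has mean $\phi_t^{(H_0)}$, which is within $\varepsilon/2$ of $\phi_t$. For large $C$ its variance is at most $\varepsilon^2/200$, so it is within $\varepsilon/4$ of its mean with probability at least $0.9$. The probes have $\tilde O(T/(\eta\varepsilon^2))$ coordinates in total.

In both cases, the probes have norm at most $2T$ whenever the norm bounds hold. Rounding errors accumulate at most additively under contractions. Thus $O(\log(T/\varepsilon))$ bits per coordinate keep the total rounding error below $\varepsilon/4$. ∎

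## Appendix D: Proof of Theorem 5

Take $d=\lfloor c'p/\log p\rfloor$ and $r$ from Theorem 7, with $c'$ small enough that $2d(r+1)\le p$. In this appendix, $\iota_0,\dots,\iota_r$ embed $\mathbb C^d$ onto $r+1$ mutually orthogonal coordinate subspaces. Use the following feature vectors:

- in the source segment, $\iota_0f$ for $f\in\mathcal F$;
- in stage $i$, $(\iota_{i-1}f-\iota_iA_if)/\sqrt2$ for $f\in\mathcal F$;
- in a final segment, the unused coordinate vectors of $\mathbb R^p$.

Include each feature vector twice, with labels $1$ and $-1$. There are $2p$ examples, and the minimizer is $0$. On the unused coordinates, $H=2I$. For $v=\sum_i\iota_iv_i$,

$$
v^\top Hv=2\|v_0\|^2+\sum_{i=1}^r\|v_i-A_iv_{i-1}\|^2 .
$$

This is at most $6\|v\|^2$. The triangle inequality and Cauchy–Schwarz give $\|v_i\|^2\le(r+1)\,v^\top Hv$ for each $i$. Hence $H\succeq(r+1)^{-2}I$, and the dataset belongs to the stated class.

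Now take $v_i=\frac12A_i\cdots A_1e_j$ for $i=0,\dots,r$. All differences $v_i-A_iv_{i-1}$ vanish, so $Hv=\iota_0e_j$. The example $(\iota_0e_j,-1)$ has gradient $\iota_0e_j$. Its influence on the query $\iota_rw$ is therefore exactly $\frac12\langle w,Qe_j\rangle$.

Simulate the scheme as in Section 4.5. Each stage has $4d$ examples, so each message takes at most $4^{4db}$ values. Either $b\ge cd$, or we obtain a $K$-protocol with $K=q(r+2)s$. In the second case, apply Proposition 8 with $h_j=Qe_j$ and accuracy $2\varepsilon$. This gives

$$
q(r+2)s\ge d\min\{d,(2\varepsilon)^{-2}\}/6400 .
$$

Substituting $d=\Theta(p/\log p)$ and $r=O(\log p)$ completes the proof. ∎
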